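# ε-Monotone Operators, Sums of Enlargements and Reflexivity

Claude

*Autonomous unpublished manuscript*

We ask whether the $\varepsilon$-monotone operators from which extended sums and extended compositions are built lie in enlargements of maximal monotone operators. First, we show that a real Banach space is reflexive if and only if every $\varepsilon$-monotone operator on it is contained in the $\varepsilon/2$-enlargement of a maximal monotone operator. Reflexivity is also equivalent to the following rule: for any maximal monotone $T_1,T_2$ there is a maximal monotone $M$ with $T_1^{\varepsilon_1}+T_2^{\varepsilon_2}\subset M^{\varepsilon_1+\varepsilon_2}$ for all $\varepsilon_1,\varepsilon_2\ge0$. Then, we prove that the corresponding rule for precompositions of linear maximal monotone operators characterizes quasi-reflexive spaces. On every space which is not quasi-reflexive, some $\varepsilon$-monotone operator lies in no enlargement of any maximal monotone operator.

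*Keywords:* Monotone operators, $\varepsilon$-monotone operators, enlargements, extended sums, Fitzpatrick function, reflexivity, quasi-reflexivity

*2020 Mathematics Subject Classification:* 47H05, 46B10, 52A41

## 1. Introduction

The $\varepsilon$-subdifferentials of convex functions obey a rule which needs no qualification condition: $\partial_{\varepsilon_1}f+\partial_{\varepsilon_2}g\subset\partial_{\varepsilon_1+\varepsilon_2}(f+g)$. For a maximal monotone operator $T$, the role of the $\varepsilon$-subdifferential is played by the enlargement $T^\varepsilon$ (see [4, 5]). The analogous inclusion into $(T_1+T_2)^{\varepsilon_1+\varepsilon_2}$ is still true, but it may say very little, because $T_1+T_2$ need not be maximal and the enlargements of a small operator are large.

The operators $T_1^\varepsilon+T_2^\varepsilon$ define the *extended sum* of Revalski and Théra [15]. In the same way, the operators $A^*T^\varepsilon A$, with $A$ linear and continuous, define the *extended composition*. García, Lassonde and Revalski [8] proved that these operations produce monotone operators from maximal monotone ones, and that maximality may be lost. Their proof rests on the fact that $T^\varepsilon$ is $4\varepsilon$-monotone in the sense of Veselý [17] (see [8, Proposition 2.1 and Remark 2.2]). Approximate monotonicity, unlike maximality, survives sums and precompositions.

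This raises the converse question, which does not seem to have been considered: *is every $\varepsilon$-monotone operator contained in an enlargement of a maximal monotone operator?* For the families above one may ask more: is there a single maximal monotone $M$ such that $T_1^{\varepsilon_1}+T_2^{\varepsilon_2}\subset M^{\varepsilon_1+\varepsilon_2}$, or $A^*T^\varepsilon A\subset M^\varepsilon$, at all levels at once? Such an $M$ contains the extended sum or composition, and stands in for $\partial(f+g)$ in the rule we started from.

The closest earlier result is due to Martínez-Legaz and Svaiter [12]: in a reflexive space, every minimal convex function above the duality product is the Fitzpatrick function of a maximal monotone operator. They left the nonreflexive case open. Our positive answers in reflexive spaces are short consequences of their theorem, and most of our work concerns nonreflexive spaces. There, pathological operators have been built from triangular matrices since Gossez [9] (see also [2]). Recently Yang [18] disproved Rockafellar's sum conjecture on spaces having $c_0$ or $\ell^1$ as a subspace or quotient (see also Boţ [3]). These examples do not settle our questions, since $M$ may well exist when $T_1+T_2$ is not maximal.

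Section 2 collects notation and known facts. In Section 3 we place every $\varepsilon$-monotone operator in some $M^{\varepsilon/2}$, provided the space is reflexive or the convex hull of the domain has an interior point, and we find the best constant in each finite dimension. In Section 4 we show that the embedding with constant $1/2$, the rule for sums and the rule for precompositions each characterize reflexivity. As a by-product, the problem of [12] has a negative answer in every nonreflexive space. In Section 5 we prove that, for linear operators, the rule for precompositions characterizes quasi-reflexivity, and that outside this class of spaces the embedding fails with every constant. One case is left undecided: the embedding of arbitrary $\varepsilon$-monotone operators, with a constant larger than $1/2$, in quasi-reflexive spaces which are not reflexive.

## 2. Notation and preliminary results

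All Banach spaces are real. An operator on $X$ is identified with its graph, a subset of $Z:=X\times X^*$, and is called *linear* if this graph is a linear subspace. For $z=(x,x^*)$ and $w=(y,y^*)$ we put
$$q(z):=\langle x^*,x\rangle,\qquad [z,w]:=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
Then $q(z-w)=q(z)+q(w)-[z,w]$, and every finite convex combination satisfies
$$\sum_i\lambda_iq(s_i)-q\Big(\sum_i\lambda_is_i\Big)=\sum_{i<k}\lambda_i\lambda_k\,q(s_i-s_k).\tag{1}$$

An operator $S$ is *$\varepsilon$-monotone* if $q(s-s')\ge-\varepsilon$ for all $s,s'\in S$, and *monotone* if this holds with $\varepsilon=0$. More generally, we call $\omega:S\to[0,+\infty)$ a *weight* for $S$ if
$$q(s-s')\ge-\omega(s)-\omega(s')\quad\forall\,s,s'\in S.$$
Thus $S$ is $\varepsilon$-monotone exactly when the constant $\varepsilon/2$ is a weight.

For any $S\subset Z$ and $\varepsilon\ge0$, the *Fitzpatrick function* and the *enlargement* of $S$ are
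$$\varphi_S(z):=\sup_{s\in S}\big([z,s]-q(s)\big),\qquad S^\varepsilon:=\{z: q(z-s)\ge-\varepsilon\ \ \forall\,s\in S\}=\{\varphi_S\le q+\varepsilon\}.$$
We shall often use the symmetry
$$S\subset M^\delta\iff M\subset S^\delta.\tag{2}$$
If $M$ is maximal monotone, then $M^0=M$ and $\varphi_M\ge q$ (see [7]). Sums and precompositions of operators are taken pointwise.

Let $L\subset X$ be a closed linear subspace. Its normal cone mapping $N_L=L\times L^\perp$ is maximal monotone. The *lift* of $S\subset L\times L^*$ is
$$\widetilde S:=\{(y,x^*)\in L\times X^*:(y,x^*|_L)\in S\}.$$
Lifting preserves the numbers $q(s-s')$.

**Lemma 2.1.** *Let $S\subset L\times L^*$ be nonempty and let $\delta\ge0$.*

(*1*) *$(\widetilde S)^\delta$ is the lift of $S^\delta$.*

(*2*) *If $M$ is maximal monotone on $X$ and $\widetilde S\subset M^\delta$, then $M$ is the lift of a unique maximal monotone operator $M_L$ on $L$, and $S\subset M_L^\delta$.*

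**Proof.** The set $\widetilde S$ is invariant under addition of $\{0\}\times L^\perp$. So, if $(x,x^*)\in(\widetilde S)^\delta$, then $\langle\cdot,x\rangle$ is bounded above on $L^\perp$, which gives $x\in L$. Assertion (*1*) follows. In (*2*), we get $\operatorname{Dom}M\subset L$ from (2). Let $M_L$ be a maximal monotone extension of $\{(x,x^*|_L):(x,x^*)\in M\}$. Its lift is monotone and contains $M$, hence equals $M$. The rest is immediate. □

We use Fenchel duality in the following form (see [1]): if $h,g$ are proper convex lower semicontinuous functions on a Banach space, $h+g\ge0$ and $\operatorname{dom}h-\operatorname{dom}g$ is a neighborhood of $0$, then $h^*(\zeta)+g^*(-\zeta)\le0$ for some $\zeta$ in the dual space.

Recall that $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$. We need two classical results.

**Theorem 2.2** ([10]). *If $X$ is not reflexive, there are $x_n\in X$ with $\|x_n\|\le1$ and a bounded sequence $(x_n^*)$ in $X^*$ such that $\langle x_k^*,x_n\rangle=1$ for $k\le n$ and $\langle x_k^*,x_n\rangle=0$ for $k>n$.*

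**Theorem 2.3** ([6, Theorem 2]; see also [13]). *If $X$ is not quasi-reflexive, there are vectors $f_{i,j}\in X$, $0\le j\le i$, with $\inf\|f_{i,j}\|>0$, which form a basic sequence in the lexicographic order of $(i,j)$ and satisfy $\sup_{j\le k}\|\sum_{i=j}^kf_{i,j}\|<\infty$.*

## 3. Enlargements containing an ε-monotone operator

The reflexive case of the next proposition, and the first step of its proof, come from [12]. The use of Fenchel duality follows the pattern of [16].

**Proposition 3.1.** *Let $h:Z\to\mathbb R\cup\{+\infty\}$ be convex with $h\ge q$. Suppose that $X$ is reflexive or that $\operatorname{pr}_X\operatorname{dom}h$ has nonempty interior. Then $\varphi_M\le h$ for some maximal monotone operator $M$.*

**Proof.** By Zorn's lemma we may assume that $h$ is minimal among the convex functions above $q$. It is then proper and, $q$ being continuous, lower semicontinuous. Put $h^@(z):=\sup_w([z,w]-h(w))$.

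We claim that $h\le h^@$. Suppose that $r:=\max\{h^@(z),q(z)\}$ is finite. For $w\in\operatorname{dom}h$ and $\lambda\in[0,1]$ we have $[z,w]\le r+h(w)$, whence
$$q(\lambda z+(1-\lambda)w)=\lambda^2q(z)+\lambda(1-\lambda)[z,w]+(1-\lambda)^2q(w)\le\lambda r+(1-\lambda)h(w).$$
So the convex hull of $(z,r)$ and the epigraph of $h$ lies above $q$, and minimality yields $h(z)\le r$. If $h^@(z)<q(z)$, this would give $h(z)=q(z)$ and then $h^@(z)\ge[z,z]-h(z)=q(z)$, a contradiction. Thus $r=h^@(z)$, and the claim is proved.

Let $M:=\{h^@\le q\}$. By definition $\varphi_M\le h$. On $M$ we have $\varphi_M\le h\le h^@\le q$, so $M$ is monotone. It remains to show that every $z_0\in M^0$ belongs to $M$. Replacing $h$ by $h(\cdot+z_0)-[\cdot,z_0]-q(z_0)$ translates $h-q$, $h^@-q$ and $M$. So we may assume that $z_0=0$, that is, $q\ge0$ on $M$.

Let $f$ be proper convex and lower semicontinuous on $X$, with $\operatorname{dom}f^{**}\subset X$. The function $g(x,x^*):=f(x)+f^*(-x^*)$ satisfies $g\ge-q$, so $h+g\ge0$. If $\operatorname{dom}h-\operatorname{dom}g$ is a neighborhood of $0$, Fenchel duality gives $w=(y,y^*)\in Z$ with $h^@(w)+g(w)\le0$. Then $h^@(w)\le q(w)$, so $w\in M$, and $h^@(w)\ge q(w)\ge0$. Hence
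$$(y,y^*)\in M\quad\text{and}\quad f(y)+f^*(-y^*)\le0.\tag{3}$$

If $X$ is reflexive, take $f=\frac12\|\cdot\|^2$. Then (3) says that $0\in M$.

In the other case, let $\Omega$ be the interior of $\operatorname{pr}_X\operatorname{dom}h$. Given $u\in\Omega$ and $\eta>0$, let $f=\eta\|\cdot\|$ on the segment joining $0$ to $u$, and $f=+\infty$ elsewhere. This choice is admissible, since the segment is compact and $\operatorname{dom}g\supset\{u\}\times X^*$. As $f,f^*\ge0$, (3) gives $y=0$ and $\langle y^*,u\rangle\ge-\eta\|u\|$. Therefore
$$h(u,u^*)\ge\varphi_M(u,u^*)\ge\langle y^*,u\rangle\ge-\eta\|u\|\quad\forall\,u^*\in X^*.$$
Thus $h\ge0$ on $\Omega\times X^*$. Every point of $\operatorname{dom}h$ is an endpoint of a segment whose other points lie in $\operatorname{dom}h\cap(\Omega\times X^*)$, so $h\ge0$ everywhere by convexity. This means that $h^@(0)\le0$, that is, $0\in M$. □

**Theorem 3.2.** *Let $S$ be an operator on $X$. Suppose that $X$ is reflexive or that $\operatorname{conv}\operatorname{Dom}S$ has nonempty interior.*

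(*1*) *If $\omega$ is a weight for $S$, there is a maximal monotone $M$ with $s\in M^{\omega(s)}$ for all $s\in S$. In particular, if $S$ is $\varepsilon$-monotone, one can have $S\subset M^{\varepsilon/2}$.*

(*2*) *If $\dim X=n$ and $S$ is $\varepsilon$-monotone, then $\varepsilon/2$ can be replaced by $n\varepsilon/(2n+2)$.*

**Proof.** (*1*) Let $h(z)$ be the infimum of $\sum\lambda_i(q(s_i)+\omega(s_i))$ over all representations of $z$ as a convex combination $\sum\lambda_is_i$ of points of $S$. This function is convex. By (1), we have $h\ge q$, because
$$\sum_i\lambda_i\omega(s_i)+\sum_{i<k}\lambda_i\lambda_kq(s_i-s_k)\ge\sum_i\lambda_i^2\omega(s_i)\ge0.$$
Proposition 3.1 gives $M$ with $\varphi_M(s)\le h(s)\le q(s)+\omega(s)$ for $s\in S$.

(*2*) By the same argument, it suffices to show that for any $s_i=(y_i,y_i^*)\in S$, $i=1,\dots,m$, the function $F(\lambda):=q(\sum\lambda_is_i)-\sum\lambda_iq(s_i)$ is at most $n\varepsilon/(2n+2)$ on the unit simplex. Take a maximizer $\lambda$ with smallest support.

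If this support had more than $n+1$ elements, it would carry some $\mu\ne0$ with $\sum\mu_i=0$ and $\sum\mu_iy_i=0$. Then $t\mapsto F(\lambda+t\mu)$ would be affine with a local maximum at $0$, hence constant, and the support could be reduced. So $\sum\lambda_i^2\ge1/(n+1)$, and (1) gives $F(\lambda)\le\frac\varepsilon2(1-\sum\lambda_i^2)\le n\varepsilon/(2n+2)$. □

The number $n/(2n+2)$ is the square of the constant in Jung's theorem [11], and the extremal configuration is the same.

**Example 3.3.** If $\dim X\ge n$, a biorthogonal system $(e_k,e_k^*)_{k\le n}$ gives the subspace of $Z$ spanned by the vectors $(e_k,-e_k^*)$, on which $-q$ is the square of a Euclidean norm. Let $S=\{s_0,\dots,s_n\}$ be the vertices of a regular simplex in this subspace, with center $0$ and edge $\sqrt\varepsilon$. Then $S$ is $\varepsilon$-monotone and $q(s_i)=-n\varepsilon/(2n+2)$. If $S\subset M^\delta$ with $M$ maximal monotone, then
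$$0\le\varphi_M(0)\le\frac1{n+1}\sum_i\varphi_M(s_i)\le\delta-\frac{n\varepsilon}{2n+2}.$$
Hence the constant in Theorem 3.2(*2*) is optimal, and so is $1/2$ in every infinite dimensional reflexive space.

One extra dimension is enough to create an interior point. Consequently, in any Banach space, every $\varepsilon$-monotone operator is contained in one of the operators $A^*T^{\varepsilon/2}A$ which define extended compositions.

**Corollary 3.4.** *Let $L$ be a proper closed subspace of a Banach space $X$, let $A:L\to X$ be the inclusion, and let $\omega$ be a weight for $S\subset L\times L^*$. There is a maximal monotone operator $T$ on $X$ such that, for every $s\in S$,*
$$s\in A^*T^{\omega(s)}A\qquad\text{and}\qquad\widetilde{\{s\}}\subset T^{\omega(s)}+N_L .$$

**Proof.** Choose $x_0^*\in L^\perp$ and an open ball $B\subset X$ on which $x_0^*\ge1$. For $s=(y,y^*)\in S$, extend $y^*$ to $X$ and subtract a large multiple of $x_0^*$. This gives an extension $x_s^*$ with $\langle x_s^*,y-x\rangle\ge0$ for all $x\in B$. Consider the operator formed by the points $(y,x_s^*)$ and the set $B\times\{0\}$. It has the weight equal to $\omega(s)$ at $(y,x_s^*)$ and to $0$ on $B\times\{0\}$. Theorem 3.2 provides $T$ with $(y,x_s^*)\in T^{\omega(s)}$, and both assertions follow. □

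## 4. Sums of enlargements

In the next lemma and proposition we assume that $X$ is the closed linear span of a sequence $(x_n)$ as in Theorem 2.2. Put $d_n^*:=x_n^*-x_{n+1}^*$. The functionals $d_n^*$ are biorthogonal to the $x_n$, and both $(x_n^*)$ and $(d_n^*)$ tend to $0$ in the weak star topology. For $J\subset\mathbb N$, let $K(J)$ be the set of finite nonnegative combinations of the $x_n$, $n\in J$, with $K(\emptyset)=\{0\}$. On $K(J)$ every $x_n^*$ is nonnegative, and $d_n^*$ vanishes if $n\notin J$.

The lemma adjoins to a bounded operator a bounded monotone one with a large Fitzpatrick function.

**Lemma 4.1.** *Let $I,J\subset\mathbb N$ be disjoint, with $I$ infinite. Let $S\subset K(J)\times X^*$ be nonempty and bounded, let $\omega:S\to[0,1]$, and let $\psi:X\to\mathbb R$ be Lipschitz. Suppose that every convex combination of points $s_i=(y_i,y_i^*)\in S$ satisfies*
$$\sum_i\lambda_i\omega(s_i)+\sum_{i<k}\lambda_i\lambda_kq(s_i-s_k)\ge\psi\Big(\sum_i\lambda_iy_i\Big).\tag{4}$$
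*Put $S':=\{s'\in S:q(s-s')\ge-\omega(s)\ \forall\,s\in S\}$. Then, for any $R,\eta>0$, there is a nonempty bounded monotone set $P\subset(K(I\cup J)\setminus K(J))\times X^*$ such that:*

(*1*) *$q(s-p)\ge-\omega(s)$ for all $s\in S$ and $p\in P$;*

(*2*) *$\varphi_P(z)\ge\max\{q(z)+\psi(x),\,\varphi_{S'}(z)\}-\eta$ for all $z=(x,x^*)$ with $\|x^*\|\le R$.*

**Proof.** Increasing $R$, we may assume that it bounds the range of $S$ and the Lipschitz constant of $\psi$. Let $D:=\operatorname{conv}\operatorname{Dom}S$ and $U:=D\times4RB_{X^*}$, where $B_{X^*}$ is the closed unit ball. Define
$$r(u):=\sup_{s\in S}\big([u,s]-q(s)-\omega(s)\big),\qquad g(z):=\sup_{u\in U}\big([u,z]-r(u)\big).$$
The function $r$ is bounded on $U$. We first show that
$$g(z)\ge\max\{q(z)+\psi(x),\,\varphi_{S'}(z)\}\quad\text{if }\|x^*\|\le R.\tag{5}$$
The inequality $g\ge\varphi_{S'}$ holds because $S'\subset U$ and $r\le q$ on $S'$.

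For the other one, fix $z$ and $\theta>0$, and take $v\in D$ with $\|v-x\|\le\operatorname{dist}(x,D)+\theta$. Let $(y,y^*,t)$ be in the convex hull of the points $(s,q(s)+\omega(s))$, $s\in S$. By (1) and (4), $t\ge\langle y^*,y\rangle+\psi(y)$. Also $\|v-x\|\le\|y-x\|+\theta$ and $\|v-y\|\le2\|y-x\|+\theta$. Hence
$$\begin{aligned}t+\langle x^*-y^*,v\rangle-q(z)-\psi(x)&\ge\langle y^*,y-v\rangle+\langle x^*,v-x\rangle+\psi(y)-\psi(x)\\&\ge-4R\|y-x\|-2R\theta .\end{aligned}$$
The left side is affine in $(y,y^*,t)$. By the sandwich theorem, it is bounded below on the same convex hull by $\langle v^*,y-x\rangle-2R\theta$ for some $v^*$ with $\|v^*\|\le4R$. For $u=(v,v^*)\in U$ this gives $[u,z]-r(u)\ge q(z)+\psi(x)-2R\theta$, and (5) follows.

Since $X$ is separable, $U$ is separable and metrizable for the product of the norm and weak star topologies. Choose $u_k=(v_k,v_k^*)\in U$ so that the pairs $(u_k,r_k)$, with $r_k:=r(u_k)$, are dense in the graph of $r|_U$, each being repeated infinitely often. Then
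$$g(z)=\limsup_k\big([u_k,z]-r_k\big)\quad\forall\,z\in Z.\tag{6}$$
Write $I=\{n_1<n_2<\cdots\}$ and put $\tau:=\eta/(2R)$. For a number $\rho>0$ to be fixed below, let
$$y_k:=v_k+\tau x_{n_k},\qquad p_k:=\big(y_k,\ v_k^*-\rho x_{n_k}^*+\gamma_kd_{n_k}^*\big).$$
As $\langle d_{n_k}^*,y_k\rangle=\tau$, we have $y_k\in K(I\cup J)\setminus K(J)$, and we can choose $\gamma_k$ so that $q(p_k)=r_k+\eta/2$. For each fixed $\rho$, the sequence $(\gamma_k)$ and the set $P:=\{p_k\}$ are bounded.

If $k<l$, then $\langle d_{n_k}^*,y_l\rangle=\langle d_{n_l}^*,y_k\rangle=0$, $\langle x_{n_k}^*,y_l\rangle\ge\tau$ and $\langle x_{n_l}^*,y_k\rangle\ge0$. Therefore
$$q(p_k-p_l)\ge r_k+r_l-\langle v_k^*,y_l\rangle-\langle v_l^*,y_k\rangle+\rho\tau .$$
The first four terms are bounded independently of $k$, $l$ and $\rho$. We fix $\rho$ so large that $P$ is monotone.

Finally, let $z=(x,x^*)$ with $\|x^*\|\le R$. We have
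$$[p_k,z]-q(p_k)=\big([u_k,z]-r_k\big)+\big(\tau\langle x^*,x_{n_k}\rangle-\eta/2\big)+\langle\gamma_kd_{n_k}^*-\rho x_{n_k}^*,x\rangle .$$
The second term lies in $[-\eta,0]$ and the third tends to $0$, so (5) and (6) give assertion (*2*). If $z=s\in S$, the third term is nonpositive and the first is at most $q(s)+\omega(s)$. This gives assertion (*1*). □

**Proposition 4.2.** *On the space $X$ above:*

(*1*) *there is a $1$-monotone operator $S$ with $S^{1/2}=\emptyset$;*

(*2*) *there are an operator $S\ni0$ and a weight $\omega$ for $S$, with $\omega(0)=0$, such that no maximal monotone $M$ satisfies*
$$\forall\,\delta>0\ \ \exists\,\varepsilon>0:\quad\{s\in S:\omega(s)\le\varepsilon\}\subset M^\delta.\tag{7}$$

**Proof.** Split $\mathbb N$ into infinitely many infinite sets. In each construction we apply Lemma 4.1 repeatedly, taking for $I$ a new one of these sets and for $J$ the union of those already used. The monotone sets $P_j$ so obtained are pairwise disjoint, and $S$ will be their union. For a convex combination, $\Lambda_i$ denotes the total coefficient of the points of $P_i$.

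(*1*) Let $P_1=\{0\}$, and suppose that $S_j:=P_1\cup\dots\cup P_j$ is $1$-monotone. With $\omega\equiv1$, the left side of (4) for $S_j$ is at least
$$1-\sum_{i<k}\Lambda_i\Lambda_k=\frac12+\frac12\sum_i\Lambda_i^2\ge\frac12+\frac1{2j}.$$
Apply the lemma with $\psi\equiv\frac12+\frac1{2j}$, $R=j$ and $\eta=\frac1{4j}$ to get $P_{j+1}$. Then $S_{j+1}$ is $1$-monotone, and $\varphi_{P_{j+1}}(z)>q(z)+\frac12$ whenever $\|x^*\|\le j$. Thus $S$ is $1$-monotone and $\varphi_S>q+\frac12$ everywhere.

(*2*) Let $P_0=\{0\}$ and $\omega(0)=0$, and put $\omega=1/j$ on $P_j$ for $j\ge1$. We shall arrange that
$$q(s-p)\ge-\omega(s)\quad\text{for }s\in P_i,\ p\in P_k,\ i\le k,\tag{8}$$
so that $\omega$ is a weight. The lemma, with $\psi=0$, gives $P_1$.

Suppose that $S_j:=P_0\cup\dots\cup P_j$ has been built, $j\ge1$. Let $b_j:=\sup\{\|y\|:y\in\operatorname{Dom}S_j\}>0$ and $c_j:=1/(2jb_j)$. With $\Lambda:=\Lambda_1+\dots+\Lambda_j$, the left side of (4) is at least
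$$\sum_{i=1}^j\frac{\Lambda_i}{i}\Big(1-\sum_{k>i}\Lambda_k\Big)\ge\frac1j\Big(\Lambda-\frac{\Lambda^2}2\Big)\ge\frac\Lambda{2j}\ge c_j\Big\|\sum_i\lambda_iy_i\Big\| .$$
Apply the lemma with $\psi=c_j\|\cdot\|$, $R=j$ and $\eta=c_j4^{-j}$ to get $P_{j+1}$. Property (8) is preserved. Since $P_j\subset S_j'$ by (8), we have
$$\varphi_{P_{j+1}}(z)\ge\max\{q(z)+c_j\|x\|,\ \varphi_{P_j}(z)\}-c_j4^{-j}\quad\text{if }\|x^*\|\le j.$$
The sequence $(c_j)$ is decreasing, so iteration yields
$$\varphi_{P_k}(z)-q(z)\ge c_j\big(\|x\|-\tfrac43\,4^{-j}\big)\quad\text{if }k>j\ge\max\{1,\|x^*\|\}.\tag{9}$$

Suppose that a maximal monotone $M$ satisfies (7). By (2), every $z=(x,x^*)\in M$ has $\limsup_k\varphi_{P_k}(z)\le q(z)$, and (9) forces $x=0$. Hence $M=\{0\}\times X^*$ by maximality. All enlargements of this operator coincide with it, so they contain no $P_k$ with $k\ge1$. This contradicts (7). □

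We can now state the main result of this section.

**Theorem 4.3.** *For a Banach space $X$, the following are equivalent:*

(*1*) *$X$ is reflexive;*

(*2*) *for every $\varepsilon>0$, every $\varepsilon$-monotone operator on $X$ is contained in $M^{\varepsilon/2}$ for some maximal monotone $M$;*

(*3*) *for every Banach space $Y$, every continuous linear $A:X\to Y$ and every maximal monotone $T$ on $Y$, there is a maximal monotone $M$ on $X$ with $A^*T^\varepsilon A\subset M^\varepsilon$ for all $\varepsilon\ge0$;*

(*4*) *for all maximal monotone $T_1,T_2$ on $X$, there is a maximal monotone $M$ with $T_1^{\varepsilon_1}+T_2^{\varepsilon_2}\subset M^{\varepsilon_1+\varepsilon_2}$ for all $\varepsilon_1,\varepsilon_2\ge0$;*

(*5*) *for all maximal monotone $T_1,T_2$ on $X$ with $\operatorname{Dom}T_1\cap\operatorname{Dom}T_2\ne\emptyset$, there is a maximal monotone $M$ such that each $M^\delta$, $\delta>0$, contains $T_1^\varepsilon+T_2^\varepsilon$ for some $\varepsilon>0$.*

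**Proof.** Theorem 3.2 gives (*1*)⇒(*2*). For (*1*)⇒(*3*), consider
$$h(x,x^*):=\inf\{\varphi_T(Ax,y^*):A^*y^*=x^*\}.$$
This function is convex, $h\ge q$, and $h\le q+\varepsilon$ on $A^*T^\varepsilon A$. So Proposition 3.1 applies.

For (*3*)⇒(*4*) we write the sum as a composition, as in [8, Theorem 4.8]. With $Y=X\times X$, $Ax=(x,x)$ and $T=T_1\times T_2$, one has $T_1^{\varepsilon_1}+T_2^{\varepsilon_2}\subset A^*T^{\varepsilon_1+\varepsilon_2}A$. The implication (*4*)⇒(*5*) is obvious.

Now let $X$ be nonreflexive, take the sequences of Theorem 2.2, and let $L$ be the closed linear span of $\{x_n:n\ge2\}$. This subspace is proper, since $x_1^*-x_2^*$ vanishes on it but not at $x_1$, and Proposition 4.2 applies to it. By Lemma 2.1, the lift of the operator in Proposition 4.2(*1*) is $1$-monotone and has an empty $\frac12$-enlargement. In view of (2), assertion (*2*) fails.

Next, let $S$ and $\omega$ be as in Proposition 4.2(*2*). Let $T_1$ be given by Corollary 3.4, and let $T_2=N_L$. Then $0\in\operatorname{Dom}T_1\cap\operatorname{Dom}T_2$, because $\omega(0)=0$. Moreover, $T_1^\varepsilon+T_2^\varepsilon$ contains the lift of $\{s\in S:\omega(s)\le\varepsilon\}$. If $M$ were as in (*5*), the operator $M_L$ of Lemma 2.1 would satisfy (7). So (*5*) fails too. □

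The same construction answers the question left open in [12].

**Corollary 4.4.** *If $X$ is not reflexive, some minimal convex function $h\ge q$ on $X\times X^*$ satisfies $h>q$ everywhere. In particular, $h$ is not the Fitzpatrick function of a maximal monotone operator.*

**Proof.** Take a $1$-monotone $S$ on $X$ with $S^{1/2}=\emptyset$. By the proof of Theorem 3.2(*1*) and Zorn's lemma, there is a minimal convex $h\ge q$ with $h\le q+\frac12$ on $S$. Suppose that $h(z)=q(z)$. For $s\in S$ and $0<\lambda<1$ we have $q(z+\lambda(s-z))\le(1-\lambda)q(z)+\lambda h(s)$. Subtracting $q(z)$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $[z,s]-q(z)\le h(s)\le q(s)+\frac12$. Thus $z\in S^{1/2}$, a contradiction. □

## 5. Precompositions of linear monotone operators

For linear operators the dividing line is different. Hilbert norms and scalar products are written $|\cdot|$ and $(\cdot\mid\cdot)$. We use two elementary facts.

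(a) A nonnegative quadratic form on a vector space $E$ can be written as $|Q\cdot|^2$, where $Q$ is a linear map onto a dense subspace of a Hilbert space.

(b) Let $Q$ be a linear map from $E$ to a Hilbert space, and let $\ell$ be a linear form on $E$. Then $\sup_E(\ell-|Q\cdot|^2)$ is finite if and only if $\ell=2(a\mid Q\cdot)$ for some $a\in\overline{QE}$. This $a$ is unique, and the supremum equals $|a|^2$.

The next proof imitates the classical extension of a symmetric operator to a self-adjoint one in a larger space. Quasi-reflexivity enters only through a known property, the passage to bounded nets (compare [14, Theorem 3]).

**Proposition 5.1.** *Let $X$ be quasi-reflexive, let $A:X\to Y$ be linear and continuous, and let $T$ be a linear maximal monotone operator on the Banach space $Y$. Then there is a linear maximal monotone $M$ on $X$ with $A^*T^\varepsilon A\subset M^\varepsilon$ for all $\varepsilon\ge0$.*

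**Proof.** Apply (a) to $q|_T$, and then (b). We see that $\operatorname{dom}\varphi_T$ is a linear subspace on which $\varphi_T=|Q_1\cdot|^2$, for a linear map $Q_1$ into a Hilbert space $H_1$. By (a) again, $\varphi_T-q=|Q_2\cdot|^2$ on this subspace, for a linear map $Q_2$ into a Hilbert space $H_2$. On $Z\times H_1\times H_2$ consider the quadratic form
$$\hat q(z,a,b):=q(z)-|a|^2+|b|^2,$$
and let $\perp$ refer to its bilinear form. Then $\hat q$ vanishes on the subspace
$$\mathcal N_0:=\{((x,A^*y^*),Q_1w,Q_2w):\ w=(Ax,y^*)\in\operatorname{dom}\varphi_T\}.$$

We first enlarge $H_1$ or $H_2$ so that $\mathcal N_0$ lies in a subspace $\mathcal N$ with $\mathcal N=\mathcal N^\perp$. Let $\mathcal N_1\supset\mathcal N_0$ be a maximal subspace on which $\hat q$ vanishes; then $\mathcal N_1\subset\mathcal N_1^\perp$. The form $\hat q$ cannot take both signs on $\mathcal N_1^\perp$. Otherwise some plane in $\mathcal N_1^\perp$ would contain a zero of $\hat q$ not orthogonal to that plane. This vector would lie outside $\mathcal N_1$ and could be adjoined to it.

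So $\hat q=\pm|Q_3\cdot|^2$ on $\mathcal N_1^\perp$, where $Q_3$ has dense range in a Hilbert space $H_3$. Adjoin $H_3$ to $H_1$ if the sign is $+$, and to $H_2$ otherwise, and put $\mathcal N:=\{(\xi,Q_3\xi):\xi\in\mathcal N_1^\perp\}$. The extended form vanishes on $\mathcal N$, and $\mathcal N\supset\mathcal N_1\times\{0\}$. If $(\xi,c)\in\mathcal N^\perp$, then $\xi\in\mathcal N_1^\perp$, and $c-Q_3\xi$ is orthogonal to the range of $Q_3$. Hence $\mathcal N^\perp=\mathcal N$. We keep the names $H_1,H_2$ for the enlarged spaces.

Define
$$M:=\{m\in Z:(m,a,0)\in\mathcal N\text{ for some }a\in H_1\}.$$
If $(z,a',b)\in\mathcal N$ and $(m,a,0)\in\mathcal N$, then $q(z-m)=|a'-a|^2-|b|^2\ge-|b|^2$. Taking $b=0$ shows that the subspace $M$ is monotone. Taking $(z,a',b)\in\mathcal N_0$ shows that $A^*T^\varepsilon A\subset M^\varepsilon$.

To prove maximality, let $G$ be the projection of $\mathcal N$ on $E:=Z\times H_1$. Equip $E$ with the form $B((z,a),(z',a')):=[z,z']-2(a\mid a')$. Since $\mathcal N=\mathcal N^\perp$, the orthogonal of $G$ in $E$ is $G^\perp=\{(m,a):(m,a,0)\in\mathcal N\}$.

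We claim that $G^{\perp\perp}=G$. By quasi-reflexivity, the functionals $B(\xi,\cdot)$, $\xi\in E$, form a subspace of finite codimension in $E^*$. So the bounded operator $\xi\mapsto B(\xi,\cdot)|_G$ from $E$ to $G^*$ has a range of finite codimension, which is therefore closed. Its kernel is $G^\perp$. Given $\zeta\in G^{\perp\perp}$, the open mapping theorem yields a constant $c$ with
$$B(\xi,\zeta)\le c\,\|B(\xi,\cdot)|_G\|\quad\forall\,\xi\in E.$$
By separation, $\zeta$ is the limit of a bounded net $(z_\alpha,a_\alpha)$ of $G$ for the weak topology defined by $B$. Choose $b_\alpha$ with $(z_\alpha,a_\alpha,b_\alpha)\in\mathcal N$. Since $|b_\alpha|^2=|a_\alpha|^2-q(z_\alpha)$, the net $(b_\alpha)$ is bounded and has a weak cluster point $b$. Then $(\zeta,b)\in\mathcal N^\perp=\mathcal N$, which proves the claim.

Now let $z\in M^0$, so that $[z,m]-|a|^2\le q(z)$ for all $(m,a)\in G^\perp$. By (b), there is $a_0\in H_1$ with $|a_0|^2\le q(z)$ and $(z,a_0)\in G^{\perp\perp}=G$. Thus $(z,a_0,b)\in\mathcal N$ for some $b$, and $|b|^2=|a_0|^2-q(z)\le0$. Hence $z\in M$. □

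The counterexample below uses weighted triangular blocks, together with a vector of a Hilbert space which is not a sequence of block sums. Both devices appear, on $c_0$ and for a different purpose, in Yang [18, Section 4]; single blocks go back to [9, 2].

**Proposition 5.2.** *If $X$ is not quasi-reflexive, there is a linear subspace $V\subset X\times X^*$ on which $q\le0$, with the following property. For every $\varepsilon>0$, the $4\varepsilon$-monotone operator $V_\varepsilon:=\{v\in V:q(v)\ge-\varepsilon\}$ lies in no enlargement of any maximal monotone operator.*

**Proof.** Take the vectors of Theorem 2.3. For $j\ge0$, let $e_{j,1},e_{j,2},\dots$ be the list
$$f_{2j+1,2j},\ f_{2j+1,2j+1},\ f_{2j+2,2j},\ f_{2j+2,2j+1},\ \dots$$
By Lemma 2.1 we may assume that $X$ is the closed linear span of the $e_{j,k}$. They form a basis of $X$ in an order which, for each $j$, respects the order of $k$. Let $e_{j,k}^*$ be the coordinate functionals. There is $C$ such that
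$$\|e_{j,k}+e_{j,k+2}+\dots+e_{j,k+2m}\|\le C\quad\forall\,j,k,m.\tag{10}$$

For $z=(x,x^*)$ write $a_{j,k}=\langle e_{j,k}^*,x\rangle$ and $b_{j,k}=\langle x^*,e_{j,k}\rangle$. Since $\inf\|e_{j,k}\|>0$, we have $a_{j,k}\to0$ as $k\to\infty$. Put $\kappa_0=-1$ and $\kappa_j=8^{-j}$ for $j\ge1$. Let $W$ be the subspace of all $z$ satisfying
$$a_{j,k+1}-a_{j,k}=\kappa_j(b_{j,k}+b_{j,k+1})\quad\forall\,j\ge0,\ k\ge1.\tag{11}$$
Equivalently, $[z,u_{j,k}]=0$ for all $j,k$, where $u_{j,k}:=(\kappa_j(e_{j,k}+e_{j,k+1}),\ e_{j,k}^*-e_{j,k+1}^*)$.

We compute $q$ on $W$. Fix $z\in W$ and $j$, and omit the index $j$. By (11), $b_k+b_{k+1}\to0$, so $b_{k+2}-b_k\to0$. Then (10) gives $(m+1)\limsup|b_k|\le C\|x^*\|$ for every $m$, whence $b_k\to0$.

Let $B_0=0$ and $B_k=b_1+\dots+b_k$, so that $|B_k|\le2C\|x^*\|$. By (11) there is a number $\beta$ such that $a_k=\kappa(B_k+B_{k-1}-2\beta)$ for all $k$. As $a_k,b_k\to0$, we get $B_k\to\beta$. Multiplying by $b_k=B_k-B_{k-1}$ and summing, we obtain
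$$\sum_{k\le m}a_kb_k=\kappa\big((B_m-\beta)^2-\beta^2\big).$$
Thus $\beta_j(z):=\sum_kb_{j,k}$ defines linear forms on $W$, with $|\beta_j(z)|\le2C\|x^*\|$. Since $\sum|\kappa_j|<\infty$, dominated convergence along the basis expansion of $x$ gives
$$q(z)=\beta_0(z)^2-\sum_{j\ge1}8^{-j}\beta_j(z)^2\quad\forall\,z\in W.\tag{12}$$
Direct substitution shows that the vectors $u_{j,k}$ and $w_j:=(-\kappa_je_{j,1},e_{j,1}^*)$ belong to $W$. All the $\beta_i$ vanish at $u_{j,k}$, while $\beta_i(w_j)$ equals $1$ if $i=j$ and $0$ otherwise.

Let
$$V:=\Big\{z\in W:\beta_0(z)=\sum_{j\ge1}4^{-j}\beta_j(z)\Big\}.$$
On $V$, formula (12) becomes $q=-\sum_{j\ge1}8^{-j}(\beta_j-2^j\beta_0)^2$. So $\sqrt{-q}$ is a seminorm on $V$, and $V_\varepsilon$ is $4\varepsilon$-monotone. Moreover, each sequence $(\beta_j(z))_j$ being bounded,
$$z\in V,\ q(z)\ge0\ \Longrightarrow\ \beta_j(z)=0\quad\forall\,j\ge0.\tag{13}$$

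We claim that $(V_\varepsilon)^\delta\subset V$ for every $\delta\ge0$. If $z\in(V_\varepsilon)^\delta$, then $[z,\cdot]\le q(z)+\delta$ on $V_\varepsilon$. By homogeneity, $|[z,v]|\le c\sqrt{-q(v)}$ on $V$ for some $c$. Taking $v=u_{j,k}$ gives $z\in W$. Next, the vectors
$$v_m:=(1-2^{-m})w_0+\sum_{j=1}^m2^jw_j$$
belong to $V$, and $q(v_m)=-2^{-m}(1-2^{-m})\to0$. Polarizing (12), we find
$$0=\lim_m[z,v_m]=2\beta_0(z)-2\sum_{j\ge1}4^{-j}\beta_j(z),$$
which proves the claim.

Suppose now that $V_\varepsilon\subset M^\delta$ with $M$ maximal monotone. By (2) and the claim, $M\subset V$. Fix $m\in M$. For every $m'\in M$, (13) shows that all $\beta_j(m-m')$ vanish, so $q(m+w_0-m')=1$ by (12). Maximality gives $m+w_0\in M\subset V$. This is impossible, because $w_0\notin V$. □

Together, the two propositions give the linear companion of Theorem 4.3.

**Theorem 5.3.** *For a Banach space $X$, the following are equivalent:*

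(*1*) *$X$ is quasi-reflexive;*

(*2*) *for every Banach space $Y$, every continuous linear $A:X\to Y$ and every linear maximal monotone $T$ on $Y$, there is a linear maximal monotone $M$ on $X$ with $A^*T^\varepsilon A\subset M^\varepsilon$ for all $\varepsilon\ge0$;*

(*3*) *for all such $Y$, $A$ and $T$, there are $\varepsilon>0$, $\delta\ge0$ and a maximal monotone $M$ on $X$, not necessarily linear, with $A^*T^\varepsilon A\subset M^\delta$.*

**Proof.** Proposition 5.1 gives (*1*)⇒(*2*), and (*2*)⇒(*3*) is obvious.

Suppose that $X$ is not quasi-reflexive, and take $V$ from Proposition 5.2. By (a), $-q=|Q\cdot|^2$ on $V$ for a linear map $Q$ into a Hilbert space $H$. Let $Y:=X\times H$ and $Ax:=(x,0)$. Denote the point $((x,a+b),(x^*,a-b))$ of $Y\times Y^*$ by $(z,a,b)$, where $z=(x,x^*)$. Its duality product is $q(z)+|a|^2-|b|^2$.

The subspace $\{(v,Qv,0):v\in V\}$ is monotone. Let $T$ be maximal among the monotone linear subspaces of $\{b=0\}$ containing it. If $(z,a,b)$ is monotonically related to $T$, so is $(z,a,0)$. The latter point then spans with $T$ a monotone subspace, so it belongs to $T$, and testing $(z,a,b)$ against it gives $b=0$. Hence $T$ is maximal monotone on $Y$.

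For $v=(x,x^*)\in V_\varepsilon$, we have $(v,Qv,0)\in T$ and $|Qv|^2\le\varepsilon$, so $(v,Qv,-Qv)\in T^\varepsilon$. This is the point $(Ax,(x^*,2Qv))$. Consequently $V_\varepsilon\subset A^*T^\varepsilon A$ for every $\varepsilon>0$, and (*3*) fails. □

**Remark 5.4.** (a) Writing sums as compositions, as in Theorem 4.3, we see that assertion (*4*) of that theorem holds for linear $T_1,T_2$ on every quasi-reflexive space, with $M$ linear.

(b) Let $X$ be quasi-reflexive but not reflexive, for instance James's space. By Theorem 4.3, some $\varepsilon$-monotone operator on $X$ lies in no $M^{\varepsilon/2}$ with $M$ maximal monotone. We do not know whether every $\varepsilon$-monotone operator on $X$ lies in some $M^\delta$ with a larger $\delta$. By Theorem 5.3, a counterexample cannot come from sums or precompositions of enlargements of linear maximal monotone operators.

## References

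[1] H. Attouch, H. Brezis: Duality for the sum of convex functions in general Banach spaces, in: Aspects of Mathematics and its Applications, J. A. Barroso (ed.), North-Holland, Amsterdam (1986) 125–133.

[2] H. H. Bauschke, J. M. Borwein, X. Wang, L. Yao: Construction of pathological maximally monotone operators on non-reflexive Banach spaces, Set-Valued Var. Anal. 20 (2012) 387–415.

[3] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[4] R. S. Burachik, A. N. Iusem, B. F. Svaiter: Enlargement of monotone operators with applications to variational inequalities, Set-Valued Anal. 5 (1997) 159–180.

[5] R. S. Burachik, B. F. Svaiter: $\varepsilon$-enlargements of maximal monotone operators in Banach spaces, Set-Valued Anal. 7 (1999) 117–132.

[6] W. J. Davis, W. B. Johnson: Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces, Israel J. Math. 14 (1973) 353–367.

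[7] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Cent. Math. Anal. Aust. Natl. Univ. 20 (1988) 59–65.

[8] Y. García, M. Lassonde, J. P. Revalski: Extended sums and extended compositions of monotone operators, J. Convex Analysis 13 (2006) 721–738.

[9] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

[10] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[11] H. Jung: Über die kleinste Kugel, die eine räumliche Figur einschliesst, J. Reine Angew. Math. 123 (1901) 241–257.

[12] J. E. Martínez-Legaz, B. F. Svaiter: Minimal convex functions bounded below by the duality product, Proc. Amer. Math. Soc. 136 (2008) 873–878.

[13] M. I. Ostrovskii: Total subspaces with long chains of nowhere norming weak* sequential closures, arXiv:math/9303206 (1993).

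[14] M. I. Ostrovskii: Weak* closures and derived sets in dual Banach spaces, arXiv:1003.5176 (2010).

[15] J. P. Revalski, M. Théra: Enlargements and sums of monotone operators, Nonlinear Anal., Theory Methods Appl. 48 (2002) 505–519.

[16] S. Simons, C. Zălinescu: A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004) 2969–2972.

[17] L. Veselý: Local uniform boundedness principle for families of $\varepsilon$-monotone operators, Nonlinear Anal., Theory Methods Appl. 24 (1995) 1299–1304.

[18] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
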